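# The Trade-off Between Order and Steps in High Order Generative Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

High order flow matching is motivated by the hope that derivatives of the velocity field can replace sampling steps without losing worst case optimality. We determine how far this is possible. For $s$-smooth densities on a cube, the best sampler that reads the field at $M$ points, to order $k$ at each, has worst case Wasserstein error
$$k^{-\left(M+sM(M+1)/2\right)},$$
up to logarithmic factors for every fixed $M$. The lower bound covers every schedule and every adaptive randomized sampler, even when the field is exponentially accurate. A non-adaptive sampler attains it.

Consequently, one-step generation reaches the minimax rate for $n$ samples only at order about $n^{1/(2s+d)}$. For $k\ge\log^2n$, the optimal number of steps is $\Theta(1+\sqrt{\log n/\log k})$. We also show that velocities alone suffice with $O(\log^{2/3}n)$ steps. Thus polylogarithmic order saves at most a factor $\log^{1/6+o(1)}n$ over first order.

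## 1 Introduction

Generative flows turn noise into data by following a learned velocity field [LCB+23]. They are nearly minimax optimal estimators of smooth densities [FSI+25], as are diffusion models [OAS23]. Their main cost is the number of times the field must be evaluated for one sample.

High order methods try to lower this cost by extracting more from each evaluation [DVK22, CGL+25]. Gong et al. [GLL+25] ask how such corrections affect worst case optimality, with one-step generation as a motivation. Their theorems concern neural approximation of an acceleration field and do not count steps. This leaves the following question.

> How many steps does a worst case optimal sampler need if each step reads the field to order $k$?

One might expect each step to improve the resolution by a factor $k$, giving error $k^{-(s+1)M}$. We show that the true exponent is quadratic in $M$:
$$\gamma_M:=M+\theta_M,\qquad \theta_M:=sM(M+1)/2 .$$

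Our contributions are as follows.

- No $M$-step sampler of order $k$ beats the exponent $\gamma_M$ in $W_1$, or $\theta_M$ in total variation (Theorem 4.1).
- One sampler attains both exponents, with $W_2$ in place of $W_1$. Its $M$ calls can run in parallel (Theorem 4.2).
- A first order sampler reaches error $\epsilon$ in $O(\log^{2/3}(1/\epsilon))$ steps (Theorem 4.3).

Corollary 4.4 converts these bounds into the order and number of steps needed for the minimax rate.

**Roadmap.** Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 states the results. Section 5 explains the method and proves the analytic lemmas. Section 6 concludes. The appendix proves the theorems.

## 2 Related Work

**High Order Flow Matching.** Acceleration fields are studied in [CGL+25, GLL+25], and Taylor solvers in [DVK22]. The link between score derivatives and posterior moments is developed in [MSLE21]. Recent work [Opt26] obtains optimal statistical rates with an order-$k$ Runge–Kutta sampler using $\widetilde O(k\epsilon^{-1/k})$ evaluations. Obstructions to exactly straight one-step flows appear in [TSM26]. None of these works bounds the step count of all samplers from below.

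**Query Complexity of Diffusion Sampling.** The samplers of [GCS26, CCDR26] use $\log^2(1/\epsilon)$ to $\log^3(1/\epsilon)$ score queries, times factors depending on the dimension or radius. They allow far more general targets and score errors than we do. For our class, Theorem 4.3 makes the dependence on accuracy sublogarithmic.

Xun and Price [XP26] prove an $\widetilde\Omega(\sqrt d)$ lower bound for polynomially accurate scores, which has since been matched [Set26, Sco26]. That is the closest lower bound, and it is driven by the dimension. Ours holds already for $d=1$, grows with the accuracy, and allows derivative queries. We know of no earlier bound of this kind.

**Borrowed Techniques.** Our lower bound applies the polynomial method for decision trees [NS94] to a variant of a Riesz product. The high order sampler uses randomized multilevel corrections in the spirit of [RG15]. The first order sampler combines root-exponential approximation [Ste93] with the series estimator of an exponential [Wag88]; a related estimator drives [CCDR26]. The special case of one call at pure noise is classical recovery from moments; see [KV17].

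## 3 Preliminary

Section 3.1 fixes notation and the target class. Section 3.2 describes what derivatives of a flow reveal. Section 3.3 defines samplers, and Section 3.4 records two standard tools.

### 3.1 Notations

Let $U$ be the uniform law on $I^d=[-1,1]^d$. Densities on $I^d$ are taken with respect to $U$ and are identified with their laws. Let $G_h$ be the Lebesgue density of $\mathcal N(0,h^2I_d)$, and put
$$p_h(a):=\int_{I^d}G_h(a-y)\,p(y)\,dy .$$

Fix $s>0$ and let $\ell=\lceil s\rceil-1$. The norm $\|p\|_{C^s}$ is the maximum of the sup norms of the derivatives of order at most $\ell$ and the $(s-\ell)$-Hölder constants of those of order $\ell$.

**Definition 3.1 (Target Class).** For a fixed $C_0>1$, let $\mathcal P$ be the set of densities on $I^d$ with $C_0^{-1}\le p\le C_0$ and $\|p\|_{C^s}\le C_0$.

The constants $c,C$ depend only on $(s,d,C_0)$ and may change from line to line.

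### 3.2 Flow Matching and Its Derivatives

Let $x_t=\alpha_tZ+\beta_tY$, where $Z\sim\mathcal N(0,I_d)$ and $Y\sim p$ are independent. The schedule is any smooth one, and we consider times with $\alpha_t>0$ and $\beta_t\ge0$. The velocity is
$$v_t(x)=\frac{\alpha_t'}{\alpha_t}x+\Big(\beta_t'-\frac{\alpha_t'\beta_t}{\alpha_t}\Big)\mathbb E[Y\mid x_t=x].$$

Given $x_t=\beta_tx$, the posterior of $Y$ is proportional to $w_{x,\sigma}\,p$, where
$$w_{x,\sigma}(y)=\exp\big(-|y-x|^2/(2\sigma^2)\big),\qquad\sigma=\alpha_t/\beta_t .$$
Pure noise, $\beta_t=0$, corresponds to $\sigma=\infty$ and $w\equiv1$.

**Fact 3.2.** The posterior moments of degree at most $k$ determine every $\partial_t^j\partial_x^{\iota}v_t$ with $2j+|\iota|\le k-1$. In particular, they determine the first $r$ time derivatives of the trajectory when $2r-1\le k$.

*Proof.* Differentiating the likelihood in $x$ multiplies it by a polynomial of degree one in $y$. Differentiating in $t$ multiplies it by one of degree at most two. Apply the quotient rule to the posterior mean. ∎

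Conversely, at finite $\sigma$ the spatial derivatives of the posterior mean are rescaled posterior cumulants. So for a nondegenerate schedule, these moments carry the same information as the spatial derivatives of $v_t$ of order below $k$. The conditional acceleration $\mathbb E[x_t''\mid x_t]$ is affine in the posterior mean, so it needs only $k=1$.

### 3.3 Samplers of Order $k$

**Definition 3.3 (Oracle).** Let $0\le\tau\le1/(2C_0)$. An *order-$k$ oracle for $p$ with tolerance $\tau$* is a measurable map on queries $(x,\sigma)\in\mathbb R^d\times(0,\infty]$. It returns
$$\Big(\int y^{\iota}\,w_{x,\sigma}\,p'\,dU\Big/\int w_{x,\sigma}\,p'\,dU\Big)_{|\iota|\le k}$$
for some function $p'$ with $\|p'-p\|_\infty\le\tau$. The function $p'$ may depend on the query.

Each answer therefore gives exact derivatives of the flow of a nearby target. For $k=\infty$, one answer would determine $p$ to within $O(\tau)$. Any larger error is due to the finite order.

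**Definition 3.4 (Sampler).** An *$M$-step sampler* is a randomized algorithm that makes at most $M$ adaptive oracle calls on every run and outputs a point of $\mathbb R^d$. Its other computation is unrestricted. For a distance $\mathsf D$, put
$$\mathcal E_{\mathsf D}(k,M,\tau):=\inf_{\text{sampler}}\ \sup_{p\in\mathcal P,\ \text{oracle}}\mathsf D(\text{law of the output},\,p).$$

This includes Taylor, multistep, stochastic and adaptive-step solvers. It includes Runge–Kutta solvers when each stage counts as a step.

### 3.4 Standard Tools

Let $\mathrm{fold}:\mathbb R^d\to I^d$ be repeated reflection in the faces of the cube. Put $\Lambda_hf(y)=\mathbb Ef(\mathrm{fold}(y+hZ))$. This is the Neumann heat semigroup at time $h^2/2$. It is self-adjoint on $L^2(U)$, and for interior $y$,
$$\Lambda_hp(y)=\sum_{a:\ \mathrm{fold}(a)=y}p_h(a).\tag{1}$$

**Lemma 3.5.** If $p\in\mathcal P$ and a density $\nu$ satisfies $p-\nu=(I-\Lambda_h)e+e'$, then
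$$W_2(p,\nu)\le C(h\|e\|_\infty+\|e'\|_\infty).$$

*Proof.* Peyre's inequality [Pey18] states that
$$W_2(p,\nu)\le2\sup\Big\{\int f\,(p-\nu)\,dU:\ \int|\nabla f|^2p\,dU\le1\Big\}.$$
Since $1-e^{-h^2\lambda/2}\le h\sqrt\lambda$, the spectral theorem gives $\|(I-\Lambda_h)f\|_2\le h\|\nabla f\|_2$. This bounds the term with $e$. The function $e'$ has mean zero, so the Poincaré inequality on the cube bounds its term. ∎

**Fact 3.6 (Polynomial Growth).** If $\deg q\le k$ and $J$ is an interval with midpoint $z_J$, then
$$|q(z)|\le C^{k+1}\Big(1+\frac{|z-z_J|}{|J|}\Big)^k\frac1{|J|}\int_J|q| .$$

This follows by expanding $q$ in the Legendre polynomials of $J$.

## 4 Main Result

Sections 4.1 and 4.2 give the matching bounds. Section 4.3 treats first order, and Section 4.4 gives the statistical consequences.

### 4.1 Lower Bound for All Samplers

**Theorem 4.1 (Main Theorem, Lower Bound).** For all $k,M\ge1$ and $0<\tau\le1/(2C_0)$,
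$$\mathcal E_{W_1}(k,M,\tau)\ge\big(C(k+\log\tfrac1\tau)\big)^{-\gamma_M},\qquad \mathcal E_{\rm TV}(k,M,\tau)\ge\big(C(k+\log\tfrac1\tau)\big)^{-\theta_M}.$$

### 4.2 A Matching Sampler

**Theorem 4.2 (Main Theorem, Upper Bound).** For all $k\ge2$, $M\ge1$ and $0\le\tau\le1/(2C_0)$,
$$\mathcal E_{W_2}(k,M,\tau)\le\Big(\frac{CM^2\log k}{k}\Big)^{\gamma_M}+CM^2\tau .$$
The same bound holds in total variation with exponent $\theta_M$. The sampler chooses all its queries before it sees any answer.

For fixed $M$, the two theorems agree up to powers of $\log k$ throughout the range $e^{-k}\le\tau\le k^{-\gamma_M}$.

### 4.3 A First Order Sampler

**Theorem 4.3.** Let $\epsilon\in(0,1/2)$ and $\tau\le\epsilon^4$. There is a sampler of order one with at most $C\log^{2/3}(1/\epsilon)$ steps whose worst case error is at most $C\epsilon$, in both $W_2$ and total variation.

### 4.4 Steps Needed for Worst Case Optimality

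For $d\ge3$ and $1\le r\le2$, the minimax $W_r$ rate from $n$ samples is $\epsilon_n=n^{-(s+1)/(2s+d)}$ [NWB22].

Projecting an optimal estimator onto $\mathcal P$ at most doubles its risk. Hence any sampler with worst case error $\epsilon_n$, run on the flow of that estimator, is a minimax optimal generator. A sampler with much larger worst case error misses the rate even when its field is correct to tolerance $\tau$.

**Corollary 4.4.** Suppose that:

- $d\ge3$, $1\le r\le2$, and $n$ is large.
- The tolerance is $\tau=n^{-A}$ for a fixed $A\ge3$.
- $M^*(n,k)$ is the least $M$ with $\mathcal E_{W_r}(k,M,\tau)\le\epsilon_n$.

Then the following hold, with constants that may also depend on the fixed parameters.

**Part 1.** Fix $M$ and put $\kappa=\frac{s+1}{(2s+d)\gamma_M}$. The least $k$ with $M^*(n,k)\le M$ lies between $cn^\kappa$ and $Cn^\kappa\log n$. For one step, $\kappa=1/(2s+d)$.

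**Part 2.** If $k\ge\log^2n$, then $M^*(n,k)\asymp1+\sqrt{\log n/\log k}$. If also $\log\log n=o(\log k)$ and $\log k=o(\log n)$, then
$$M^*(n,k)=(1+o(1))\sqrt{\frac{2(s+1)}{s(2s+d)}\cdot\frac{\log n}{\log k}} .$$

**Part 3.** If $1\le k\le\log^Bn$ for a fixed $B$, then
$$c\sqrt{\log n/\log\log n}\le M^*(n,k)\le C\log^{2/3}n .$$

## 5 Technique Overview

Section 5.1 explains the exponent informally. Sections 5.2 and 5.3 prove what a single call cannot and can see. Section 5.4 builds smoothing kernels for the cube.

### 5.1 Where the Exponent Comes From

A call at noise level $\sigma$ sees a window of width about $\sigma\sqrt k$ at resolution about $\sigma/\sqrt k$. It sees only the shape of $p$ in that window, because posterior moments are ratios.

Let $q_j$ be $p$ smoothed at scale $k^{-j}$, and write
$$p=\prod_{j\ge1}(1+f_j),\qquad 1+f_j=q_j/q_{j-1},\qquad |f_j|\lesssim k^{-(j-1)s}.$$
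One call reveals one factor. By choosing its noise levels at random, an $M$-step sampler can reproduce every monomial of degree at most $M$ in the $f_j$. It cannot reproduce $f_1\cdots f_{M+1}$. That monomial has height $k^{-\theta_M}$ and oscillates at scale $k^{-M}$, so its transport cost is $k^{-\gamma_M}$.

### 5.2 What One Call Cannot See

**Lemma 5.1 (Oscillating Block).** Suppose that:

- $N\ge8k\ge8$, and $q$ is a polynomial of degree at most $k$.
- $\Psi$ is supported in $[-\frac1{64},\frac1{64}]$, satisfies $|\Psi|\le1$, and is orthogonal to all polynomials of degree below $N$.
- $F(z)=q(z)e^{-\lambda(z-z_0)^2/2}$ with $\lambda\ge0$, and either $\lambda<N$ or $|z_0|>\frac1{16}$.

Then $|\int F\Psi|\le C^ke^{-cN}\int_{-1/2}^{1/2}|F|$.

*Proof.* After rescaling $q$, write $F=qw$ with $w(z)=e^{bz-\lambda z^2/2}$ and $b=\lambda z_0$.

**Case 1: $\lambda<N$ and $|b|\le N/16$.** On the complex unit disc, $e^{-N}\le|w|\le e^N$. Let $T$ be the Taylor polynomial of $w$ of degree $N-k-1$. On the support of $\Psi$, Cauchy's estimate gives
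$$|w-T|\le2e^N64^{-(N-k)}\le2e^{-N}w .$$
Since $\int qT\Psi=0$, the claim follows.

**Case 2: otherwise.** The hypothesis now forces $|b|>N/16$ and $|z_0|>1/16$. By symmetry, take $z_0>0$. For $z\le3/64$ we have $(\log w)'=\lambda(z_0-z)\ge b/4$. So the minimum of $w$ on $J=[\frac2{64},\frac3{64}]$ is at least $e^{N/4096}$ times its maximum on the support of $\Psi$. Apply Fact 3.6 with this $J$. ∎

**Lemma 5.2 (Narrow Window).** If $\lambda\ge N\ge8k\ge8$ and $F(z)=q(z)e^{-\lambda z^2/2}$ with $\deg q\le k$, then
$$\int_{|z|\ge1/16}|F|\le C^ke^{-cN}\int_{|z|\le1/32}|F| .$$

*Proof.* Let $J=[-\frac1{32},\frac1{32}]$ and $|z|\ge\frac1{16}$. Fact 3.6 gives $|q(z)|\le C^ke^{kz^2}\int_J|q|$. The Gaussian factor at $z$ is at most $e^{-3Nz^2/8}$ times its minimum on $J$. It remains to integrate $e^{-Nz^2/4}$ over $|z|\ge\frac1{16}$. ∎

### 5.3 What One Call Can See

**Lemma 5.3.** Suppose that $K\ge2$, that $\sigma^2/K\le h^2\le K\sigma^2$, and that $|a-y|\le\sigma\sqrt k/2$. Then some polynomial $q$ of degree at most $k$ satisfies
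$$\|G_h(\cdot-a)-q\,G_\sigma(\cdot-y)\|_{L^2(\mathbb R^d)}\le\sigma^{-d/2}K^{d/4}e^{-k/(8K)} .$$

*Proof.* Rescale to $\sigma=1$ and $y=0$, and first take $d=1$. The orthonormal Hermite functions satisfy
$$\sum_j\psi_j(x)\frac{z^j}{\sqrt{j!}}=\pi^{-1/4}e^{-x^2/2+\sqrt2xz-z^2/2}.$$
Let $c_j=\langle G_h(\cdot-a),\psi_j\rangle$. Integrating the identity against $G_h(\cdot-a)$ gives
$$B(z):=\sum_j\frac{c_jz^j}{\sqrt{j!}}=\frac{\pi^{-1/4}}{\sqrt{1+h^2}}\exp\Big(\frac{(h^2-1)z^2+2\sqrt2az-a^2}{2(1+h^2)}\Big).$$

The monomials $z^j/\sqrt{j!}$ are orthonormal for the weight $\pi^{-1}e^{-|z|^2}$ on $\mathbb C$. Integrating $|B(\sqrt{1+1/K}\,z)|^2$ against this weight is a Gaussian integral, and yields
$$\sum_j(1+1/K)^jc_j^2=\frac{\exp(a^2/(KD_1))}{\sqrt{\pi D_1D_2}},$$
where
$$D_1=2-\frac{h^2-1}K\ge1,\qquad D_2=2h^2+\frac{h^2-1}K\ge\frac1K .$$

In dimension $d$ these sums multiply, so the weighted sum is at most $K^{d/2}e^{|a|^2/K}$. The squared coefficients of total degree above $k$ therefore sum to at most
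$$K^{d/2}e^{k/(4K)}(1+1/K)^{-k}\le K^{d/2}e^{-k/(4K)} .$$
Truncating the Hermite expansion at total degree $k$ proves the lemma. ∎

### 5.4 Linear Combinations of Gaussians

**Lemma 5.4.** For $y\in I^d$ and $0<h\le1$ there are weights $|c_\iota(y,h)|\le C$, independent of $p$, such that
$$Q_hp(y):=\sum_{\iota\in\{0,\dots,\ell\}^d}c_\iota(y,h)\,p_h(y+h\iota)$$
satisfies $\|Q_hp-p\|_\infty\le Ch^s$ for all $p\in\mathcal P$.

*Proof.* Take $d=1$. The interval $D=([-1,1]-y)/h$ contains $[0,1]$ or $[-1,0]$. Put $T_{ij}=\int_DG_1(z-i)z^j\,dz$ for $0\le i,j\le\ell$. Andréief's identity gives
$$\det T=\frac1{(\ell+1)!}\int_{D^{\ell+1}}\det[G_1(z_r-i)]_{r,i}\ \det[z_r^j]_{r,j}\,dz .$$

The first determinant is a positive multiple of the Vandermonde determinant of the numbers $e^{z_r}$. The integrand is therefore positive almost everywhere, and $\det T\ge c$. The entries of $T$ are bounded, so $T^{-1}$ is bounded. Hence bounded weights make $Q_h$ exact on polynomials of degree at most $\ell$.

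For general $d$, take products of these weights. Taylor's theorem at $y$ gives the error bound. ∎

## 6 Conclusion

For smooth densities on a cube, order $k$ and $M$ steps give the error exponent $M+sM(M+1)/2$, and adaptivity does not improve it. A bounded number of steps is compatible with the minimax rate only at an order polynomial in the sample size.

The results have four limits.

- The lower bound needs a positive tolerance, although $e^{-k}$ costs only constants. It also concerns a cap on the number of steps, not their expectation.
- It applies to local derivatives of the flow. A distilled network that stores a whole flow map is outside the model.
- The upper bounds count calls in fixed dimension. Theorem 4.2 uses spatial derivatives, not only derivatives along one trajectory.
- At constant order, the gap between the powers $1/2$ and $2/3$ of $\log n$ remains open.

# Appendix

**Roadmap.** Sections A, B and C prove Theorems 4.1, 4.2 and 4.3. Section D proves Corollary 4.4.

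## A Proof of the Lower Bound

The hard densities and their perturbations depend only on the first coordinate. Their posteriors are then products whose other factors are known. So it suffices to take $d=1$.

Let $N$ be the least even integer above $C_1(k+\log(1/\tau))$, for a large constant $C_1$. Put $K=100N$ and $h_i=K^{-i}$.

**Step 1: a block with vanishing moments.** Fix a smooth $1$-periodic function $\psi$ of mean zero, with $|\psi|\le1$ and $\psi=1$ on $[-\frac18,\frac18]$. Let
$$E=\mathbf 1_{[-N,N]}*\mathbf 1_{[-1/2,1/2]}^{*N},\qquad\Phi=E\psi .$$
The envelope $E$ takes values in $[0,1]$, equals $1$ on $[-N/2,N/2]$, and vanishes outside $[-3N/2,3N/2]$. Also $|E^{(j)}|\le2^j$ for $j\le\ell+1$.

The Fourier transform of $E$ vanishes to order at least $N$ at each nonzero multiple of $2\pi$. Expanding $\psi$ in its Fourier series shows that $\Phi$ is orthogonal to all polynomials of degree below $N$.

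**Step 2: nested levels.** Fix a smooth function $\phi_0$ of mean zero, supported in $[-\frac12,\frac12]$, with $|\phi_0|\le1$ and $\phi_0=1$ on $[-\frac18,\frac18]$. Put $Z_0=\{0\}$. For $1\le i\le M$, define
$$\phi_i(y)=\sum_{z\in Z_{i-1}}\Phi\Big(\frac{y-z}{h_i}\Big),\qquad Z_i=\{z+jh_i:\ z\in Z_{i-1},\ j\in\mathbb Z,\ |j|<N/2\}.$$

The points of $Z_i$ are $h_i$-separated, and $|Z_i|h_i\ge200^{-i}$. Each block of $\phi_i$ lies within $h_{i-1}/64$ of its center. Let $P_i$ be the set of points within $h_i/8$ of $Z_i$. Then $\phi_i=1$ on $P_i$, and $P_i\subset P_{i-1}$.

For $\xi\in\{\pm1\}^{\{0,\dots,M\}}$, put
$$a_i=c_12^{-i}h_i^s,\qquad b_i=\prod_{l<i}(1+a_l\xi_l),\qquad p_\xi=1+\sum_{i=0}^Mb_ia_i\xi_i\phi_i .$$
Each $\phi_i$ has mean zero and $\|\phi_i\|_{C^s}\le Ch_i^{-s}$. For a small constant $c_1$, we therefore have $b_i\in[\frac12,2]$ and $p_\xi\in\mathcal P$.

**Step 3: a call reveals at most one sign.** For $0\le j<M$, say that the query $(x,\sigma)$ is *inside level $j$* if
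$$\sigma\le h_j/\sqrt N\quad\text{and}\quad\operatorname{dist}(x,Z_j)\le h_j/16 .$$
Let $i=i(x,\sigma)$ be one plus the largest such $j$, or $0$ if there is none. We claim that the posterior moments of $1+a_i\xi_i\phi_i$ are a valid answer for $p_\xi$.

Write
$$p_\xi-b_i(1+a_i\xi_i\phi_i)=\Big(1+\sum_{l<i}b_la_l\xi_l\phi_l-b_i\Big)+\sum_{l>i}b_la_l\xi_l\phi_l .\tag{2}$$
We integrate (2) over $[-1,1]$ against $F=q\,w_{x,\sigma}$, where $\deg q\le k$.

*The coarser levels.* The bracket in (2) is zero if $i=0$. Otherwise it is bounded, and it vanishes on $P_{i-1}$ by telescoping. Since the query is inside level $i-1$, the bracket vanishes for $|y-x|\le h_{i-1}/16$. Apply Lemma 5.2 in the variable $(y-x)/h_{i-1}$. The contribution is at most $C^ke^{-cN}\|F\|_{L^1[-1,1]}$.

*The finer levels.* If $l>i$, the query is not inside level $l-1$. So Lemma 5.1 applies to each block of $\phi_l$, in the variable $(y-z)/h_{l-1}$ with $z\in Z_{l-1}$. The comparison intervals have disjoint interiors and lie in $[-1,1]$. Hence
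$$\Big|\int F\phi_l\Big|\le C^ke^{-cN}\|F\|_{L^1[-1,1]} .$$

The sum $\sum_lb_la_l$ is bounded. For large $C_1$, integration against (2) is therefore a functional of norm at most $\tau$ on the subspace $\{q\,w_{x,\sigma}\}$ of $L^1[-1,1]$.

By the Hahn–Banach theorem, this functional is represented by some $g$ with $\|g\|_\infty\le\tau$. Then $p'=p_\xi-g$ has exactly the same weighted moments as $b_i(1+a_i\xi_i\phi_i)$. The factor $b_i$ cancels in Definition 3.3, which proves the claim.

We use this oracle. Its answer to $(x,\sigma)$ depends only on the sign $\xi_{i(x,\sigma)}$.

**Step 4: parity.** Fix a sampler, and let $\nu_\xi$ be its output law for $p_\xi$. Let $\xi$ be uniform and put $\chi(\xi)=\prod_{i=0}^M\xi_i$.

Once its random seed is fixed, the sampler is a decision tree of depth at most $M$ in $M+1$ signs. At each leaf some sign is unread, so $\chi$ has conditional mean zero. Averaging over the seed gives
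$$\mathbb E_\xi\Big[\chi(\xi)\int\phi_M\,d\nu_\xi\Big]=0 .$$

On the other hand, $\mathbb E_\xi[\chi(\xi)p_\xi]=(\prod_ia_i)\phi_M$, and
$$\int\phi_M^2\,dU\ge U(P_M)\ge200^{-M}/8 .$$
So for some $\xi$,
$$\Big|\int\phi_M\,p_\xi\,dU-\int\phi_M\,d\nu_\xi\Big|\ge\frac{200^{-M}}8\,c_1^{M+1}\,2^{-M(M+1)/2}K^{-\theta_M}\ge(CK)^{-\theta_M}.$$

The test function $\phi_M$ is bounded by $1$ and is $CK^M$-Lipschitz. These two properties give the bounds in total variation and in $W_1$, respectively. ∎

## B Proof of the Upper Bound

For a large constant $C_2$, put
$$K=\frac{k}{C_2M^2\log k},\qquad h_j=K^{-j},\qquad J=\frac{M(M+1)}2,\qquad\eta=\tau+K^{-\gamma_M}.$$
We may assume that $K$ exceeds a large constant and that $M^2\tau$ is below a small constant. Otherwise the theorem holds for any output in the cube, once $C$ is large.

Let $q_0=1$. For $1\le j\le J$, let $q_j=Q_{h_j}p$ and $f_j=q_j/q_{j-1}-1$. By Lemma 5.4,
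$$\frac1{2C_0}\le q_j\le2C_0,\qquad|f_j|\le b_j:=CK^{-(j-1)s},\qquad\prod_j(1+b_j)\le C .$$

**Step 1: one call computes one factor.** Let $\sigma_j=\sqrt{h_{j-1}h_j}$. We claim that, with additive error $C\eta$:

- The call $(0,\sigma_1)$ computes the functions $q_1$ and $\Lambda_{h_1}p$ on all of $I^d$.
- For $j\ge2$ and $y\in I^d$, the call $(y,\sigma_j)$ computes $f_j(y)$ and $\Lambda_{h_j}p(y)/q_{j-1}(y)$.

We refer to these as the level-$j$ calls.

The answer at $(y,\sigma_j)$ gives $\zeta^{-1}\int_{I^d}q\,G_{\sigma_j}(\cdot-y)\,p'$ for every polynomial $q$ of degree at most $k$. Here $\zeta=p'_{\sigma_j}(y)\in[c,C]$ is unknown. By Lemma 5.3, the answer determines $p_h(a)/\zeta$ for
$$h\in\{h_{j-1},h_j\},\qquad|a-y|\le R_j:=\sigma_j\sqrt k/2=h_{j-1}\sqrt{k/K}/2 .$$
The error is at most
$$C\tau+CK^{Jd/2+d/4}e^{-k/(8K)}\le C\eta,$$
because $k/K\ge C_2M^2\log K$. For large $C_2$, the radius $R_j$ covers all the nodes that Lemma 5.4 uses for $q_j(y)$ and $q_{j-1}(y)$.

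Next consider (1). Folding is $1$-Lipschitz and fixes the cube, so each preimage $a$ of $y$ satisfies $\operatorname{dist}(a,I^d)\ge|a-y|/2$. Thus
$$p_{h_j}(a)\le Ce^{-|a-y|^2/(16h_j^2)} .$$
There is one preimage in each reflected copy of the cube. Those with $|a-y|>R_j/2$ therefore contribute at most $Ce^{-ckK}\le C\eta$, and the others are covered by the call. Taking ratios removes $\zeta$ and proves the second claim.

For $j=1$, the radius $R_1$ is a large multiple of the diameter of the cube. So the call at the origin computes $q_1/\zeta$ and $\Lambda_{h_1}p/\zeta$ everywhere. The identity $\int\Lambda_{h_1}p\,dU=1$ then recovers $\zeta$, which proves the first claim.

**Step 2: the law we aim for.** For $S\subset\{1,\dots,J\}$, write $f_S=\prod_{j\in S}f_j$ and $b_S=\prod_{j\in S}b_j$. Then $q_J=\sum_Sf_S$. Define
$$A=\sum_{|S|\le M}f_S .$$
The $r$-th smallest element of a set $S$ is at least $r$. Hence
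$$\sum_{|S|>M}b_S\le\prod_j(1+b_j)\prod_{r=1}^{M+1}\sum_{j\ge r}b_j\le C^MK^{-\theta_M}.$$
Also $\|p-q_J\|_\infty\le CK^{-\theta_M}$, so $\|p-A\|_\infty\le C^MK^{-\theta_M}$.

To gain a further factor $h_M$ in transport cost, we correct the coarse part of this error. Write $\Lambda=\Lambda_{h_M}$ and put
$$\nu=A+\Lambda(p-A),\qquad\text{so that}\qquad p-\nu=(I-\Lambda)(p-A).\tag{3}$$
In particular, $\int\nu\,dU=1$.

**Step 3: a bounded unbiased correction.** For now, suppose that Step 1 has no error. Let $\mathcal S$ consist of the sets $S$ with $|S|\le M$ and $S\not\subset\{1\}$. Put
$$H=A-q_1=\sum_{S\in\mathcal S}f_S,\qquad B=\sum_{S\in\mathcal S}b_S\le CK^{-s}.$$
Then
$$\nu-q_1=H-\Lambda H+\Lambda(p-q_1).$$

At a given $y$, each of these three terms has an unbiased estimate that uses at most $M$ calls and is bounded by $CK^{-s}$.

1. For $H(y)$, draw $S\in\mathcal S$ with probability $b_S/B$, make the calls at the levels in $S$, and return $Bf_S(y)/b_S$. If $\mathcal S$ is empty, return $0$.
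2. For $\Lambda H(y)$, do the same at the random point $\mathrm{fold}(y+h_MZ)$.
3. For $\Lambda(p-q_1)(y)$, make the calls at levels $1,\dots,M$. The first gives $\Lambda q_1$. Together they give
$$\Lambda p(y)=\frac{\Lambda p(y)}{q_{M-1}(y)}\prod_{j<M}(1+f_j(y)).$$

Choose one of the three terms uniformly, and let $R$ be three times its signed estimate. Then $\mathbb E[R\mid y]=(\nu-q_1)(y)$ and $|R|\le CK^{-s}$.

**Step 4: the sampler.** Put $\omega=1/(4C_0)$.

- With probability $1-\omega$, make the level-one call and sample from the density $(q_1-\int q_1\,dU+1-\omega)/(1-\omega)$.
- With probability $\omega$, draw $y\sim U$ and compute $R$. Output $y$ with probability $\frac12+R/\omega$. Otherwise output a fresh sample from $U$.

Both branches are well defined for large $K$. No query depends on an answer.

The second branch has density $1+(r-\int r\,dU)/\omega$, where $r=\nu-q_1$. The mixture therefore has density
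$$q_1+r-\int(q_1+r)\,dU+1=\nu .$$

**Step 5: the errors of Step 1.** Clip each computed $f_j$ to $[-b_j,b_j]$, which does not increase its error. The error in $f_S$ is then at most $C\eta\sum_{j\in S}b_{S\setminus\{j\}}$. Summed over $S$, this is at most $CJ\eta$.

The third estimate in Step 3 has error at most $CM\eta$, and $q_1$ has error at most $C\eta$. Both branches remain well defined. The actual output density $\widehat\nu$ satisfies $\|\widehat\nu-\nu\|_\infty\le CM^2\eta$.

By (3) and Lemma 3.5,
$$W_2(p,\widehat\nu)\le C^MK^{-\gamma_M}+CM^2\eta,\qquad{\rm TV}(p,\widehat\nu)\le C^MK^{-\theta_M}+CM^2\eta .$$
Since $\gamma_M\ge\theta_M\ge sM$, the factors $C^M$ and $M^2$ in front of powers of $K$ can be absorbed into the base. This proves the theorem. ∎

## C Proof of the First Order Bound

We may assume that $\epsilon$ is small. Put $s_0=\min(s,1)$ and fix $y\in I^d$.

**Step 1: the log density is an integral over noise levels.** For $\sigma=e^u$, define
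$$\rho(u)=\frac{\int w_{y,\sigma}\,p\,dU}{\int w_{y,\sigma}\,dU},\qquad f=-(\log\rho)' .$$

Let $\vartheta=|Y-y|^2/(2\sigma^2)$, where $Y$ has law proportional to $w_{y,\sigma}U$. Shrinking the cube towards $y$ by the factor $2^{-1/2}$ maps it into itself. A change of variables therefore gives
$$\mathbb Ee^{\vartheta/2}\le2^{d/2}.\tag{4}$$

Replacing $u$ by $u+iu'$ multiplies the weight by $\exp(\vartheta(1-e^{-2iu'}))$. By (4), this factor is within $C|u'|$ of $1$ in $L^1$ for small $|u'|$. So $\rho$ is holomorphic on a strip $|u'|\le c$, and $\operatorname{Re}\rho\ge1/(2C_0)$ there.

On this strip, (4) and Hölder continuity give $|\rho-p(y)|\le Ce^{s_0u}$. For $u\ge0$, the weight is $1+O(e^{-2u})$, so $|\rho-1|\le Ce^{-2u}$. Cauchy's estimate on a narrower strip now yields
$$|f(u+iu')|\le Ce^{-s_0|u|},\qquad\log p(y)=\int_{\mathbb R}f(u)\,du.\tag{5}$$

**Step 2: evaluating $f$.** Let $m(x)$ be the posterior mean at $(x,\sigma)$. Then
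$$\partial_u\log p_\sigma(y)=|m(y)-y|^2/\sigma^2+\nabla\!\cdot m(y)-d .$$
Thus $f(u)$ is a known quantity minus this expression.

For $|x-y|\le\sigma$, inequality (4) bounds the first three posterior moments of $(Y-x)/\sigma$. Hence the second derivatives of $m$ are $O(1/\sigma)$, and the oracle returns $m$ with error $O(\tau\sigma)$. Finite differences with increment $\epsilon^2\sigma$ then compute, with $d+1$ calls, a value $\widehat f(u)$ with $|\widehat f(u)-f(u)|\le C\epsilon^2$.

**Step 3: a nearly unbiased estimate of $p(y)$.** Let $T=s_0^{-1}\log(1/\epsilon)$ and $L=\lceil C_3\log^{1/3}(1/\epsilon)\rceil$, for a large constant $C_3$.

Split $[-L,L]$ into intervals of a small constant length. On each, interpolate $\widehat f$ at $L$ Chebyshev nodes. Call the result $g$, and set $g=0$ elsewhere. This takes $O(L^2)$ calls.

By (5) and Cauchy's estimate, the interpolation error for $f$ is at most $Ce^{-L}$. The Lebesgue constant is at most $CL$, and $|f|\le Ce^{-s_0L}$ outside $[-L,L]$. Therefore
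$$|\widehat f-g|\le Ce^{-s_0L}\quad\text{on }[-T,T].$$

Draw $u_1,\dots,u_{L^2}$ independently and uniformly from $[-T,T]$. Put
$$X_j=2T(\widehat f-g)(u_j),\qquad P=e^{\int g}\sum_{j=0}^{L^2}\frac{X_1\cdots X_j}{j!} .$$
Since $T\le CL^3$, we have $|X_j|\le\Delta:=e^{-s_0L/2}$. It follows that $|P-p(y)|\le C\Delta$ on every run. By independence and (5),
$$\mathbb E[P\mid y]=\exp\Big(\int_{-T}^T\widehat f\Big)+O(\Delta^{L^2})=p(y)+O(\epsilon).$$

**Step 4: the sampler.** Compute $e^{\int g}$ at the points of a sufficiently fine grid of constant size. After normalization, this gives a piecewise constant density $\widetilde p$ with $|p/\widetilde p-1|\le1/4$.

Draw $y\sim\widetilde p$ and compute $P$. Output $y$ with probability $P/\widetilde p(y)-\frac12$, which lies in $[0,1]$. Otherwise output a fresh sample from $\widetilde p$.

Writing $\bar P(y)=\mathbb E[P\mid y]$, the output density is
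$$\bar P+\Big(1-\int\bar P\,dU\Big)\widetilde p .$$
This is uniformly within $C\epsilon$ of $p$, which bounds the total variation error. Lemma 3.5 with $e=0$ gives the $W_2$ bound. The number of calls is $O(L^2)=O(\log^{2/3}(1/\epsilon))$. ∎

## D Proof of Corollary 4.4

By Theorem 4.1, error at most $\epsilon_n$ requires
$$\gamma_M\log\big(C(k+A\log n)\big)\ge\log(1/\epsilon_n).\tag{6}$$
For $M\le\log n$, we have $CM^2\tau\le\epsilon_n/2$. So by Theorem 4.2, it suffices that
$$\gamma_M\log\frac{k}{CM^2\log k}\ge\log(2/\epsilon_n).\tag{7}$$

**Proof of Part 1.** Solve (6) and (7) for $k$ with $M$ fixed.

**Proof of Part 2.** Suppose that $k\ge\log^2n$. The logarithm on the left of (6) is at most $2\log k$. For $M=O(1+\sqrt{\log n/\log k})$, the logarithm on the left of (7) is at least $\frac14\log k$. Since $\gamma_M\asymp M^2$, the first claim follows.

Under the additional hypotheses, both logarithms are $(1+o(1))\log k$, and (6) forces $M\to\infty$. Then $\gamma_M\sim sM^2/2$ gives the constant.

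**Proof of Part 3.** The logarithm on the left of (6) is $O(\log\log n)$, which gives the lower bound. For the upper bound, apply Theorem 4.3 with $\epsilon=\epsilon_n/C$. Its tolerance condition holds because $\epsilon_n\ge n^{-1/2}$ and $A\ge3$. ∎
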